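# How Much Overlap Does a Latent Factor Model with Missing Observations Need?

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper characterizes the missing patterns under which the loadings of a large dimensional model with $r$ factors can be estimated consistently. The pattern may be arbitrarily sparse and may depend on the loadings in any way. If it is independent of the factors, consistent estimation is possible if and only if any two groups of units, each a fixed fraction of the cross-section, are represented together in a diverging number of periods. If the pattern may also depend on the factors, the same statement holds with $r+1$ groups in place of two. Neither condition involves a logarithmic factor or requires most pairs of units to be observed together. The proof rests on a uniform law of large numbers that holds for every pattern. When all sets of $r+1$ units overlap sufficiently often, we also give an eigenvector estimator that tolerates selection on the factors and is exact without noise.

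## 1 Introduction

In an incomplete panel, what can be learned about the comovement of two units depends on when they are observed together. Under staggered treatment adoption, all units share a pre-treatment window. In rotating surveys and rating data, most pairs of units may never meet.

Xiong and Pelger (2023, henceforth XP) estimate a latent factor model by applying principal component analysis (PCA) to covariances computed pair by pair. Their missing pattern can depend freely on the loadings, subject to two restrictions. It must be independent of the factors and errors, and every pair of units must share a positive fraction of the periods. Their Section 9 allows shorter overlaps, but every pair must still overlap. We ask how much overlap *any* estimator needs in this model, and how much more it needs without independence from the factors.

Both questions have exact answers. Say that a period *links* several groups of units if it observes at least one member of each. With independence, the loadings can be estimated consistently exactly when any two large groups are linked by a diverging number of periods. Without it, any $r+1$ large groups must be linked. Independence from the factors therefore lowers the required order of overlap from $r+1$ to 2. It is unnecessary with one factor and under staggered adoption. With two or more factors it can be indispensable, even when most entries are observed.

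The difficult part is sufficiency. The condition allows the number of linking periods to diverge arbitrarily slowly, and it allows periods with two observations to be mixed with periods that cover most of the panel. The loadings are unknown, so an estimator has to compare exponentially many groups, while a single factor realization can affect all units at once. A union bound cannot handle this. We show that the overlap condition splits the cross-section into a bounded number of well-connected sets. Within them we prove a law of large numbers that is uniform over pairs of groups.

Our work relates to three literatures. The first studies inference in large factor models with missing data. Jin, Miao and Su (2021) consider entries missing at random, Bai and Ng (2021) use fully observed blocks, and XP and Su and Wang (2025) cover broad families of patterns. Lei and Ross (2023) connect a fixed number of cohorts through chains of overlaps when one dimension of the panel is fixed. These papers give sufficient conditions and distribution theory. We study consistency only, and obtain conditions that are also necessary.

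The second is subspace estimation under random sampling. Cai et al. (2021) treat a common observation probability as small as $(NT)^{-1/2}$ up to logarithms, and Stephan and Zhu (2024) obtain partial recovery at that order. Cao, Liang and Valiant (2023) show that order $N\log N$ columns with two uniformly sampled entries each are enough. They also point out that this fails if the factors can be adapted to the sampled positions. Our characterization covers all patterns, including those chosen with knowledge of the loadings.

The third is matrix completion from deterministic patterns. Pimentel-Alarcón, Boston and Nowak (2016) give combinatorial conditions for completing generic noiseless matrices, where $r+1$ is the number of entries that makes a column informative. Lee et al. (2023) give sufficient conditions in terms of graph properties of the pattern. Closest in spirit is Chatterjee (2020), who characterizes the patterns that allow stable recovery of a whole low-rank matrix. His criterion requires a positive fraction of the entries. Ours concerns the loadings, allows noise, and applies at every density.

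Section 2 presents the model and the estimator, and Section 3 the assumptions. Section 4 gives the characterization. Section 5 discusses eigenvector estimators, and Section 6 concludes. All proofs are in the Appendix.

## 2 Model and Estimation

### 2.1 Model

The outcomes follow
$$Y_{it}=\Lambda_i^\top F_t+e_{it},\qquad i=1,\dots,N,\quad t=1,\dots,T,$$
with a fixed and known number $r$ of factors. We observe $Y_{it}$ when $W_{it}=1$, and write $O_t=\{i:W_{it}=1\}$. We consider a sequence of patterns $W$ with $N\to\infty$ and $T=T_N$ arbitrary.

Estimators are normalized by $\hat\Lambda^\top\hat\Lambda/N=I_r$. As in Theorem 1 of XP, the loss is the mean squared error up to a rotation:
$$\ell(\hat\Lambda,\Lambda)=\min_{H\in\mathbb R^{r\times r}}\frac1N\sum_{i=1}^N\|\hat\Lambda_i-H\Lambda_i\|^2=\frac12\|P_{\hat\Lambda}-P_\Lambda\|^2\le r .$$
Here $P_X$ is the projection onto the column space of $X$, and $\|\cdot\|$ is the Euclidean or Frobenius norm.

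### 2.2 Missing Observations

Period $t$ *links* the groups $A_1,\dots,A_k$ if $O_t$ meets each of them. Let $m_k(W,\delta)$ be the smallest number of linking periods over all choices of $k$ disjoint groups with at least $\delta N$ units each.

**Definition.** The patterns have *overlap of order $k$* if $m_k(W,\delta)\to\infty$ for every $\delta>0$.

Splitting one group in two shows that order $k+1$ implies order $k$. Adding observations preserves the property. The following examples show its range.

1. *Pairwise overlap.* Let $\mathcal Q_{ij}$ be the set of periods that observe both $i$ and $j$. XP assume $|\mathcal Q_{ij}|\ge\underline qT$ with $T\to\infty$, which gives overlap of order 2.
2. *Staggered adoption.* Unit $i$ is observed up to time $T_i$. Overlap of any order holds exactly when $\#\{i:T_i\le m\}=o(N)$ for each fixed $m$.
3. *Two units per period.* The periods are the edges of a $d$-regular graph whose nontrivial eigenvalues are $o(d)$ in absolute value. The expander mixing lemma gives overlap of order 2. The degree may diverge arbitrarily slowly, in which case almost no pair is ever observed together.
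4. *Rotating cohorts.* There are $r+1\ge3$ cohorts of equal size, and the periods omit them in turn, one at a time. The pairwise condition of XP holds, but overlap of order $r+1$ fails.

### 2.3 Estimator

The estimator forms blocks of units with similar loadings and then computes covariances between blocks. Grouping as a first step is familiar from Bonhomme, Lamadon and Manresa (2022). We use $k=2$ when the pattern is independent of the factors, and $k=r+1$ otherwise.

Fix an accuracy $\alpha\in(0,1)$ and a bound $M\ge1$, and set $h=1/(2M^2)$. Partition the ball of radius $M$ in $\mathbb R^r$ into $K$ sets of diameter at most $\alpha$. Two further constants $\theta,\gamma>0$, which depend only on $(\alpha,M,r)$, are specified in the Appendix. For disjoint groups $A$ and $B$ define
$$w_t(A,B)=\min\{|A\cap O_t|,\,|B\cap O_t|\},\qquad V(A,B)=\sum_t w_t(A,B).$$
A *large pair* in a set $\mathcal C$ is a pair of disjoint subsets with at least $\theta|\mathcal C|$ units each. We call $\mathcal C$ *cohesive* if each of its large pairs has $V(A,B)\ge|\mathcal C|/\theta$.

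**Step 1: Split the panel.** Using only $W$, choose disjoint cohesive sets of at least $\gamma N$ units each that cover all but $\alpha N$ units. Assign the periods to $\mathcal T_1$ or $\mathcal T_2$ by independent fair coins.

**Step 2: Form blocks.** For a large pair in one of the cohesive sets $\mathcal C$, let
$$D(A,B)=\frac{2}{V(A,B)}\sum_{t\in\mathcal T_1}w_t(A,B)\operatorname*{avg}_{i\in A\cap O_t,\ j\in B\cap O_t}\cos\big(h(Y_{it}-Y_{jt})\big),$$
where terms with zero weight are omitted. A subset of $\mathcal C$ is *homogeneous* if the values $D(A,B)$, over all large pairs of $\mathcal C$ contained in that subset, lie in an interval of length $40\alpha$.

Choose at most $K$ disjoint homogeneous subsets in each cohesive set. Choose disjoint blocks $B_1,\dots,B_J$ of $s=\lfloor\alpha\gamma N/K\rfloor$ units, each inside one of these subsets. The choices must satisfy two requirements.

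- The blocks cover at least $(1-3\sqrt\alpha)N$ units.
- Every set $\mathcal I$ of $k$ blocks has a *schedule*. This is a list of at least $s/8$ tuples $(i_1,\dots,i_k,t)$ with $t\in\mathcal T_2$ and one unit from each block, all observed at $t$. Within a list, no unit appears twice and no period appears more than $\alpha s$ times.

We take the first valid choice of subsets, blocks and schedules in a fixed ordering. It does not depend on the outcomes in $\mathcal T_2$.

**Step 3: Estimate the loadings.** Let $\hat S_{\mathcal I}$ be the average of $yy^\top$ over the schedule of $\mathcal I$, where $y=(Y_{i_1t},\dots,Y_{i_kt})^\top$.

If the pattern is independent of the factors, let $\hat\Gamma_{ij}$ be the off-diagonal entry of $\hat S_{\{p,q\}}$ when $i\in B_p$, $j\in B_q$ and $p\ne q$. Set all other entries to zero. Then $\hat\Lambda$ is $\sqrt N$ times the $r$ leading eigenvectors of $\hat\Gamma$.

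Otherwise, for an $(r+1)\times r$ matrix $Z$, define the vector $z(Z)$ by $z(Z)^\top y=\det[Z,y]$. Let $\hat\mu$ minimize
$$G(X)=\operatorname*{avg}_{\mathcal I}\ z(X_{\mathcal I})^\top\big(\hat S_{\mathcal I}-\lambda_{\min}(\hat S_{\mathcal I})I_{r+1}\big)z(X_{\mathcal I})$$
over the $J\times r$ matrices $X$ with rows of norm at most $M$ and $X^\top X/J\succeq I_r/(4M)$. Here $X_{\mathcal I}$ collects the rows in $\mathcal I$. Assign row $p$ of $\hat\mu$ to the units in $B_p$ and zero to all other units, and normalize the columns to obtain $\hat\Lambda$.

If Step 1 or Step 2 has no valid choice, the estimator returns an arbitrary value.

### 2.4 Illustration

Consider three rotating cohorts with loadings $(1,0)$, $(0,1)$ and $\pm(1,1)$. If the factors have the same second moments in all periods, the covariances between cohorts reveal the sign. Now let the distribution of $F_t$ depend on which cohort is missing. Any two of the three loading vectors form an invertible matrix, so a change of sign can be absorbed in the factors. Only periods that link all three cohorts could rule this out.

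A second pattern explains Step 1. Divide the units into halves $A$ and $B$. A diverging number of periods observe exactly $A$. Another $N/2$ periods observe all of $B$ and one unit of $A$, a different one each time. Overlap of order 2 holds. However, each unit of $A$ contributes only one noisy observation to its covariance with $B$, and a subgroup selected on that noise has a biased covariance. Searching over subgroups is reliable within $A$ and within $B$, but not across them. The estimator therefore searches only within cohesive sets and connects them with fresh data.

## 3 Assumptions

We condition on $W$ and $\Lambda$, so their dependence is unrestricted. The conditions follow the simplified model of XP, with bounded loadings.

**Assumption 1 (Factor Model).** For some $M\ge1$:

1. *Loadings:* $\max_i\|\Lambda_i\|\le M$ and $\Lambda^\top\Lambda/N\succeq I_r/M$.
2. *Factors:* the $F_t$ are independent, $\mathbb E\|F_t\|^4\le M$ and $\Sigma_{F,t}=\mathbb E[F_tF_t^\top]\succeq I_r/M$.
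3. *Errors:* the $e_{it}$ are i.i.d. and independent of the factors, with mean zero, unknown variance $\sigma^2$ and $\mathbb E[e_{it}^4]\le M$.

**Assumption 2 (No Selection on Factors).** The $F_t$ are identically distributed.

Under Assumption 1 alone, the law of $F_t$ may vary with $t$ and with $O_t$. This allows selection on the current factors as well as changing means and volatilities. Assumption 2 holds when the factors are i.i.d. and independent of $W$ and $\Lambda$.

We call a possibly randomized estimator *consistent* under a set of assumptions if, for every $M$, the supremum of $\mathbb E\,\ell(\hat\Lambda,\Lambda)$ over the models satisfying them with bound $M$ tends to zero.

## 4 Asymptotic Results

### 4.1 Consistency

**Theorem 1.** *Fix $r\ge1$ and any sequence of patterns.*

1. *Under Assumptions 1 and 2, a consistent estimator exists if and only if the patterns have overlap of order $2$.*
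2. *Under Assumption 1 alone, a consistent estimator exists if and only if the patterns have overlap of order $r+1$.*

*In both cases, when the condition holds, the estimator of Section 2.3 is consistent for suitable sequences $\alpha\to0$ and $M\to\infty$.*

The first condition does not depend on $r$. Example 3 shows that it can be met with two observations per period, and with a total number of observations that exceeds $N$ by an arbitrarily slowly diverging factor. Example 4 shows that for $r\ge2$ no estimator can dispense with independence under the pairwise condition of XP.

The necessity statements concern the worst case over the model. The proof uses some zero loadings and factors that vanish with positive probability. Gaussian factors suffice when the relevant groups are never linked. For a particular loading matrix or factor distribution, less overlap may be enough.

### 4.2 Imputation and Random Patterns

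Consistent loadings can be used in the second-step regression of XP, under their condition that the observed loadings have full rank.

**Corollary 1.** *Let Assumption 1 hold and $\ell(\hat\Lambda,\Lambda)\xrightarrow{P}0$. Suppose that period $t=t_N$ satisfies $N^{-1}\sum_iW_{it}\Lambda_i\Lambda_i^\top\succeq I_r/M$. Let $\hat F_t$ be the least squares coefficient of the observed $Y_{it}$ on $\hat\Lambda_i$. Then*
$$\frac1N\sum_{i=1}^N(\hat\Lambda_i^\top\hat F_t-\Lambda_i^\top F_t)^2\xrightarrow{P}0 .$$

For independently missing entries, the overlap conditions become explicit.

**Proposition 1.** *Let $k\ge2$, and let the $W_{it}$ be independent with $P(W_{it}=1)\ge p=p_N$. If $Tp\to\infty$ and $N^{k-1}Tp^k\to\infty$, then overlap of order $k$ holds almost surely. If all probabilities equal $p$, these two conditions are also necessary.*

For $T\ge N$, the critical observation probability is thus $(NT)^{-1/2}$ under Assumption 2 and $(N^rT)^{-1/(r+1)}$ without it. Sufficiency needs neither knowledge of the probabilities nor an upper bound on them.

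## 5 Eigenvector Estimators

The estimator of Section 2.3 involves a combinatorial search. Under stronger overlap, eigenvector calculations suffice. Let $\tilde\Sigma$ be the matrix of XP, whose $(i,j)$ entry averages $Y_{it}Y_{jt}$ over $\mathcal Q_{ij}$. We set this entry to zero if $\mathcal Q_{ij}$ is empty.

**Proposition 2.** *Suppose that for some $\underline q>0$, every pair $i\ne j$ has either $|\mathcal Q_{ij}|=0$ or $|\mathcal Q_{ij}|\ge\underline qT$. Under Assumptions 1 and 2, PCA applied to $\tilde\Sigma$ is consistent whenever any estimator is.*

The second part of Theorem 1 suggests replacing pairs by sets of $r+1$ units. For $\mathcal I=\{i_0<\dots<i_r\}$, let $\mathcal Q_{\mathcal I}$ be the set of periods that observe all of $\mathcal I$. Let $\tilde\Sigma_{\mathcal I}$ be the sample second moment matrix of these units over $\mathcal Q_{\mathcal I}$. For a vector $\psi\in\bigwedge^r\mathbb R^N$, which has one coordinate for each set of $r$ units, define
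$$z_{\mathcal I}(\psi)=\big((-1)^a\psi_{\mathcal I\setminus\{i_a\}}\big)_{a=0}^r,\qquad \mathcal G(\psi)=\sum_{\mathcal I}z_{\mathcal I}(\psi)^\top\tilde\Sigma_{\mathcal I}\,z_{\mathcal I}(\psi).$$
Let $\hat\psi$ be a unit eigenvector of this quadratic form for its smallest eigenvalue. Unfold $\psi$ into the $N\times\binom N{r-1}$ matrix $U(\psi)$ whose $(i,\mathcal J)$ entry is zero if $i\in\mathcal J$, and otherwise is $\psi_{\mathcal J\cup\{i\}}$ times the sign of the permutation that sorts $(i,\mathcal J)$. The estimator $\hat\Lambda$ is $\sqrt N$ times the $r$ leading left singular vectors of $U(\hat\psi)$.

**Theorem 2.** *Let Assumption 1 hold, and let $F_t$ and $e_{it}$ have sub-Gaussian norms at most $M$ and $M\sigma$, respectively. If $q=\min_{\mathcal I}|\mathcal Q_{\mathcal I}|$ satisfies $q/\log N\to\infty$, then $\ell(\hat\Lambda,\Lambda)=O_P(\sigma^2/q)$.*

This estimator runs in polynomial time for fixed $r$, and it equals PCA on a complete panel. Its error vanishes with the noise, whereas the variance correction of XP persists at $\sigma=0$. For $r=1$ it is the leading eigenvector of $\tilde\Sigma$ after the $i$-th diagonal entry has been replaced by
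$$-\sum_{j\ne i}\frac1{|\mathcal Q_{ij}|}\sum_{t\in\mathcal Q_{ij}}Y_{jt}^2 .$$
With one factor, a change of the diagonal is therefore enough to allow selection on the factor.

That observed entries impose linear constraints on the Plücker vector $\psi$ is known from the algebraic theory of matrix completion (Tsakiris, 2023). Aggregating local constraints into one eigenproblem follows Jacobs (2001) and Lei and Ross (2023). Pham, Rinaldo and Sarkar (2026) use the exterior power to analyze streaming PCA with complete data.

## 6 Conclusion

Whether the loadings can be estimated from an incomplete panel is decided by how many periods link large groups of units. Two groups matter when the pattern is independent of the factors, and $r+1$ groups when it is not. Our results assume i.i.d. errors and serially independent factors. We have not determined optimal rates under the minimal conditions, nor whether consistency under them is possible in polynomial time.

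## Appendix

**Notation.** The letter $c$ denotes positive constants that depend only on $M$ and $r$ and may change from line to line. We use the Davis–Kahan theorem in the form of Yu, Wang and Samworth (2015, Theorem 2). If $\Gamma$ and $\hat\Gamma$ are symmetric, and the $r$-th and $(r+1)$-th eigenvalues of $\Gamma$ differ by $g>0$, then their leading rank-$r$ projections satisfy $\frac12\|\hat P-P\|^2\le4\|\hat\Gamma-\Gamma\|^2/g^2$.

### A.1 Cohesive Sets

**Lemma 1.** *Let $A$ and $B$ be disjoint groups of at least $\delta N$ units. Let $\mathcal T$ be a set of periods such that each unit of $A\cup B$ is observed in at most $d$ of them, where $d\ge1$. Then there are subgroups $A'\subset A$ and $B'\subset B$ of at least $2^{-d-1}\delta N$ units that are linked by at most $16d^24^d/\delta$ periods of $\mathcal T$.*

*Proof.* Put $\kappa=4^{-d}\delta/(16d)$. At most $d/\kappa$ periods of $\mathcal T$ observe more than $\kappa N$ units of $A\cup B$. Color the other periods of $\mathcal T$ red or blue by independent fair coins. Let $A'$ contain the units of $A$ observed in no blue period, and $B'$ the units of $B$ observed in no red period. No colored period links $A'$ and $B'$.

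We have $\mathbb E|A'|\ge2^{-d}|A|$. Each unit shares a colored period with at most $d\kappa N$ units of $A$, so $\operatorname{Var}|A'|\le d\kappa N|A|$. Chebyshev's inequality gives $P(|A'|<2^{-d-1}|A|)\le1/4$. The same holds for $B'$, so some coloring makes both sets large enough. ∎

**Lemma 2.** *Suppose that overlap of order 2 holds. For all $\alpha,\theta\in(0,1)$ there is $\gamma=\gamma(\alpha,\theta)>0$ such that the cohesive sets required in Step 1 exist for all large $N$.*

*Proof.* Put $d=\lceil2/\theta^2\rceil$, choose an integer $\tau\ge1$ with $2^\tau-1\ge4\tau d$, and set $\gamma=\alpha(\theta/2)^\tau$. It suffices to show that every set of at least $\alpha N$ units contains a cohesive set of at least $\gamma N$ units, since we can then remove such sets one at a time. Suppose that some set does not. We make it the root of a binary tree of depth $\tau$.

A node $\mathcal C$ with at least $\gamma N$ units is not cohesive, so it has a large pair with $V(A,B)<|\mathcal C|/\theta$. Let each period *point* to the side, $A$ or $B$, in which it observes more units, with ties going to $A$. There are exactly $V(A,B)$ observed entries $(i,t)$ with $i\in A\cup B$ for which $t$ points away from the side of $i$. Delete the units with more than $d$ such entries. This removes at most $\theta|\mathcal C|/2$ units. What remains of $A$ and $B$ forms the two children of $\mathcal C$, each with at least $\theta|\mathcal C|/2$ units. Hence the construction reaches depth $\tau$, and every leaf has at least $\gamma N$ units.

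Following the pointers from the root assigns each period a *home* leaf. Suppose that a unit in leaf $L$ is observed in a period with another home. That period points away from the unit at the node where the two paths separate. Each unit of a leaf is therefore observed in at most $\tau d$ periods with another home.

Let $f(L,L')$ be the fraction of units in $L$ that are observed in some period with home $L'$. Then $\sum_{L'\ne L}f(L,L')\le\tau d$. By averaging, there are distinct leaves with
$$f(L,L')+f(L',L)\le\frac{2\tau d}{2^\tau-1}\le\frac12 .$$
Remove the units counted by these two fractions. This leaves groups $A\subset L$ and $B\subset L'$ of at least $\gamma N/2$ units. A period that links them has neither $L$ nor $L'$ as its home, so each unit of $A\cup B$ is observed in at most $\tau d$ linking periods.

Lemma 1, applied to the linking periods, now gives two groups of size proportional to $N$ that are linked by a bounded number of periods. Both constants depend only on $\alpha$ and $\theta$. For large $N$ this contradicts overlap of order 2. ∎

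### A.2 A Uniform Law of Large Numbers

The next lemma is the main probabilistic step. It resembles sampling bounds for hypergraph cuts (Kogan and Krauthgamer, 2015; Bansal, Svensson and Trevisan, 2019). We need a bound with no logarithm and no dependence on $T$ or on the sizes $|O_t|$. The proof controls selection bias by mutual information, as in Russo and Zou (2016). It sums over scales with a telescoping entropy argument related to correlation rounding (Raghavendra and Tan, 2012).

**Lemma 3.** *Let $\xi_1,\dots,\xi_T$ be independent with mean zero and $|\xi_t|\le1$. There is an absolute constant $c_1$ such that for every pattern, every set $\mathcal C$ of $n$ units and every $\eta\in(0,1]$,*
$$\mathbb E\max_{A,B\subset\mathcal C,\ A\cap B=\emptyset}\ \sum_t w_t(A,B)(\xi_t-\eta)\le\frac{c_1n}{\eta^3}.$$

*Proof.* Let $(A,B)$ be a maximizer, chosen as a function of $\xi$. Give each unit of $\mathcal C$ one of three labels according to whether it lies in $A$, in $B$ or in neither. Put $u_t=w_t(A,B)/n$, so that $u_t\in\{0\}\cup[1/n,1]$.

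**Step 1: Separate the scales.** For $l=0,\dots,\lceil\log_2n\rceil$, let $\phi_l$ be the tent function that equals $2^{-l}$ at $2^{-l}$, vanishes outside $(2^{-l-1},2^{-l+1})$, and is linear on either side of its peak. It is 2-Lipschitz, and $\sum_l\phi_l(u_t)=u_t$.

Let $\nu\ge4$ be even. At scale $l$, sample $n_l=\nu2^l$ units of $\mathcal C$ uniformly with replacement, independently of $\xi$. Let $\hat u_{tl}$ be the smaller of the sample frequencies of $A\cap O_t$ and $B\cap O_t$. We claim that for an absolute constant $c_0$,
$$\sum_l\mathbb E\big[|\phi_l(\hat u_{tl})-\phi_l(u_t)|\ \big|\ \xi\big]\le\frac{c_0u_t}{\sqrt\nu}.\tag{1}$$
This is trivial if $u_t=0$. Otherwise, let $a=u_t\le b$ be the two population frequencies and $\hat a,\hat b$ their sample versions. Since $a-\hat b\le(a/b)(b-\hat b)$,
$$|\hat u_{tl}-a|\le|\hat a-a|+(a/b)|\hat b-b| .$$
The right side has conditional mean at most $2\sqrt{a/n_l}$. The scales with $2^{-l}\le32a$ thus contribute a geometric sum of order $a/\sqrt\nu$.

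If $2^{-l}>32a$, then $\phi_l(a)=0$, and $\phi_l(\hat u_{tl})$ is nonzero only if $n_l\hat a\ge\nu/2$. Put $y=2e\,2^la<1/4$. By the binomial tail bound, this event has probability at most $y^{\nu/2}\le16y^22^{-\nu}$. These scales contribute at most
$$\sum_{l:\,2^l<1/(32a)}64e^22^la^22^{-\nu}\le4e^2a\,2^{-\nu}.$$
This proves (1).

**Step 2: Bound one scale.** Let $X$ record the units sampled at scale $l$ and their labels. The vector $v_l=(\phi_l(\hat u_{tl}))_t$ is a function of $X$. Let $X'$ and $v_l'$ be the same objects for a second, independently drawn sample of units, with the same $A$ and $B$. Put $\bar\xi=\mathbb E[\xi\mid X]$. Its entries lie in $[-1,1]$, so
$$\mathbb E\langle\xi,v_l\rangle=\mathbb E\langle\bar\xi,v_l\rangle\le\mathbb E\langle\bar\xi,v_l'\rangle+\mathbb E\|v_l-v_l'\|_1 .\tag{2}$$
Jensen's inequality and Hoeffding's lemma give $\mathbb E\exp\langle\bar\xi,x\rangle\le\exp(\|x\|^2/2)$ for every fixed vector $x$. Hence for $\lambda>0$, the variable
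$$\exp\big(\lambda\langle\bar\xi,v_l'\rangle-\lambda^2\|v_l'\|^2/2\big)$$
has mean at most one under the product of the marginal laws of $X$ and $X'$. The Donsker–Varadhan inequality, $\mathbb E_Pf\le\mathrm{KL}(P\|Q)+\log\mathbb E_Qe^f$, yields
$$\mathbb E\langle\bar\xi,v_l'\rangle\le\frac\lambda2\mathbb E\|v_l'\|^2+\frac{\mathrm{MI}(X;X')}\lambda ,$$
where MI denotes mutual information.

Let $n_lH_l$ be the conditional entropy of the labels of $n_l$ sampled units, given their identities. Then $0\le H_l\le\log3$. The pair $(X,X')$ is a sample of size $n_{l+1}=2n_l$, and the entropies of the identities cancel in the mutual information. Therefore $\mathrm{MI}(X;X')=2n_l(H_l-H_{l+1})$. Taking $\lambda=\eta2^l$ and using $\|v_l'\|^2\le2^{-l}\|v_l'\|_1$ gives
$$\mathbb E\langle\bar\xi,v_l'\rangle\le\frac\eta2\mathbb E\|v_l'\|_1+\frac{2\nu}\eta(H_l-H_{l+1}).\tag{3}$$

**Step 3: Sum over scales.** Write $\bar u=\mathbb E\sum_tu_t$ and $\epsilon=c_0/\sqrt\nu$. The entropy terms in (3) telescope, so (1)–(3) imply
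$$\mathbb E\sum_t\xi_tu_t\le3\epsilon\bar u+\frac\eta2(1+\epsilon)\bar u+\frac{2\nu\log3}\eta .$$
Choose $\nu$ of order $\eta^{-2}$ with $\epsilon\le\eta/7$. The coefficient of $\bar u$ is then at most $\eta$. Multiplying by $n$ completes the proof. ∎

### A.3 Proof of Theorem 1: Sufficiency

Say that unit $i$ has *type* $g\in\{1,\dots,K\}$ if $\Lambda_i$ lies in the $g$-th set of the partition in Section 2.3. Fix a point $\lambda_g$ in that set. For $i\ne j$, put $\rho=\mathbb E\cos(h(e_{it}-e_{jt}))$, so that $\rho\ge1-h^2\sigma^2\ge1/2$. The error difference is symmetric, which gives
$$\mathbb E\big[\cos(h(Y_{it}-Y_{jt}))\mid F\big]=\rho\cos\big(h(\Lambda_i-\Lambda_j)^\top F_t\big).\tag{4}$$
The inequality $1-\cos x\ge x^2/2-x^4/24$ and the choice of $h$ imply
$$1-\mathbb E\cos(hv^\top F_t)\ge\frac{h^2\|v\|^2}{3M}\qquad\text{for }\|v\|\le2M.\tag{5}$$

**Lemma 4.** *Let $\theta$ be small enough in terms of $\alpha$ and $K$, and let $\mathcal C$ be cohesive. With probability at least $1-\alpha$, the following holds for all types $g,g'$, possibly equal, and all large pairs of $\mathcal C$ with $A$ of type $g$ and $B$ of type $g'$:*
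$$\Big|D(A,B)-\rho\sum_t\frac{w_t(A,B)}{V(A,B)}\,\mathbb E\cos\big(h(\lambda_g-\lambda_{g'})^\top F_t\big)\Big|\le20\alpha.\tag{6}$$

*Proof.* Abbreviate the weights by $w_t$ and $V$, and condition on the factors and the coins. Changing $e_{it}$ for $i\in A\cap O_t$ changes $D(A,B)$ by at most $4w_t/(V|A\cap O_t|)$, and similarly for $B$. The squares of these bounds sum to at most $32/V$. We apply McDiarmid's inequality and a union bound. All large pairs have $D(A,B)$ within $\alpha$ of its conditional mean, except with probability at most
$$2\cdot3^{|\mathcal C|}\exp\big(-\alpha^2|\mathcal C|/(16\theta)\big).$$

Next, let $x_t$ be independent variables with $|x_t-\mathbb Ex_t|\le2$. Apply Lemma 3 to $\pm(x_t-\mathbb Ex_t)/2$ with $\eta=\alpha$. The maximum in that lemma is nonnegative, so Markov's inequality bounds it by $\alpha|\mathcal C|/\theta$ except with probability $c_1\theta/\alpha^4$. Since $V\ge|\mathcal C|/\theta$, we obtain
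$$\Big|\sum_t\frac{w_t}V(x_t-\mathbb Ex_t)\Big|\le4\alpha\quad\text{for all large pairs},\tag{7}$$
except with probability $2c_1\theta/\alpha^4$.

We use (7) for $b_t=\min\{2,2h\alpha\|F_t\|\}$, which has mean at most $\alpha$, and for the $K^2$ sequences $\mathbf 1\{t\in\mathcal T_1\}\cos(h(\lambda_g-\lambda_{g'})^\top F_t)$. By (4), replacing $\Lambda_i-\Lambda_j$ with $\lambda_g-\lambda_{g'}$ changes the conditional mean of $D(A,B)$ by at most $2\sum_tw_tb_t/V\le10\alpha$. The resulting expression is within $8\alpha$ of the centering in (6). The errors add up to $19\alpha$, and the total failure probability is at most $\alpha$ for small $\theta$. ∎

*Proof of sufficiency.* Assume overlap of order $k$, which implies overlap of order 2. Fix $M$ and let $\alpha$ be small in terms of $M$ and $r$. Choose $\theta\le\alpha/(3K^2)$ as in Lemma 4, and $\gamma$ as in Lemma 2. Below, how large $N$ must be depends only on these constants and on the patterns.

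Call a cohesive set *good* if (6) holds on it. This property depends only on the coins and the outcomes in $\mathcal T_1$. By Markov's inequality, with probability at least $1-\sqrt\alpha$, the cohesive sets that are not good contain at most $\sqrt\alpha N$ units in total.

**Step 1: A valid choice of blocks exists.** In a good set, the units of any one type form a homogeneous subset, because their values of $D$ are within $20\alpha$ of $\rho$. Before seeing the data or the coins, cut every type within every cohesive set into blocks of size $s$. This leaves out at most $sK/\gamma\le\alpha N$ further units. On the event above, the blocks in good sets cover at least $(1-3\sqrt\alpha)N$ units. For large $N$, the total number of blocks is at most $\bar J=2K/(\alpha\gamma)$.

It remains to find schedules for these fixed blocks. Put $\kappa=\alpha/(16\bar J^k)$. Given $k$ blocks, greedily build a list of $\lceil s/2\rceil$ observed tuples, drawing on all periods. Use each unit at most once and each period at most $\lfloor\kappa s\rfloor$ times. Before the list is complete, each block has at least $s/2$ unused units, and at most $1/\kappa$ periods have reached their limit. By overlap of order $k$, some other period links the unused parts when $N$ is large. Hence the list can be completed.

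The number of its tuples with $t\in\mathcal T_2$ has mean at least $s/4$ and variance at most $\kappa s^2/4$. It is at least $s/8$ except with probability $16\kappa$. A union bound gives schedules for all sets of $k$ blocks, except with probability $\alpha$.

Let $\mathcal E$ be the event that a valid choice exists and that the cohesive sets that are not good contain at most $\sqrt\alpha N$ units. We have shown that $P(\mathcal E)\ge1-2\sqrt\alpha$.

**Step 2: Every valid choice is accurate.** Consider a homogeneous subset of a good set $\mathcal C$. Suppose that it contains at least $3\theta|\mathcal C|$ units of each of two types $g\ne g'$. It contains a large pair within type $g$, and this pair has $D\ge\rho-20\alpha$. By (5) and (6), a large pair across the two types has
$$D\le\rho-\frac{h^2\|\lambda_g-\lambda_{g'}\|^2}{6M}+20\alpha .$$
Homogeneity therefore forces $\|\lambda_g-\lambda_{g'}\|^2\le c\alpha$.

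Over the at most $K$ chosen subsets of $\mathcal C$, the types with smaller representation account for at most $3K^2\theta|\mathcal C|\le\alpha|\mathcal C|$ units. Within each subset, all other units have loadings within $c\sqrt\alpha$ of one another.

Let $\mu_p$ be the mean loading in the chosen block $B_p$, and let $\mu$ be the $J\times r$ matrix of these means. Let $\bar\Lambda$ have row $\mu_p^\top$ on $B_p$ and zero rows outside the blocks. Means minimize sums of squares and all loadings are bounded, so on $\mathcal E$,
$$\|\bar\Lambda-\Lambda\|^2/N\le c\sqrt\alpha .\tag{8}$$
Moreover, $N/2\le Js\le N$ and $1/J\le2\alpha$.

**Step 3: The block moments are accurate.** From now on, condition on the coins and the outcomes in $\mathcal T_1$, and suppose that $\mathcal E$ holds. The blocks and schedules are then fixed, while the outcomes in $\mathcal T_2$ keep their original distribution. Let $\Sigma_{\mathcal I}\succeq I_r/M$ be the average of $\Sigma_{F,t}$ over the schedule of $\mathcal I$, and put
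$$\Delta_{\mathcal I}=\hat S_{\mathcal I}-\mu_{\mathcal I}\Sigma_{\mathcal I}\mu_{\mathcal I}^\top-\sigma^2I_k .$$
Periods are independent and each has weight at most $8\alpha$ in $\hat S_{\mathcal I}$. The fourth moment bounds thus give each entry a variance of at most $c\alpha$. A schedule has at least $s/8$ tuples and repeats no unit, so
$$\|\mathbb E\Delta_{\mathcal I}\|^2\le\frac cs\sum_{p\in\mathcal I}\sum_{i\in B_p}\|\Lambda_i-\mu_p\|^2 .$$
Averaging over $\mathcal I$ and using (8) gives
$$\mathbb E\operatorname*{avg}_{\mathcal I}\|\Delta_{\mathcal I}\|^2\le c\sqrt\alpha .\tag{9}$$

**Step 4: Loadings under Assumption 2.** All $\Sigma_{\mathcal I}$ equal one matrix $\Sigma_F$. By (8), (9) and $1/J\le2\alpha$,
$$\mathbb E\|\hat\Gamma-\Lambda\Sigma_F\Lambda^\top\|^2\le c\sqrt\alpha N^2 .$$
The matrix $\Lambda\Sigma_F\Lambda^\top$ has rank $r$, and its $r$-th eigenvalue is at least $N/M^2$. The Davis–Kahan theorem gives $\mathbb E\,\ell\le c\sqrt\alpha$.

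**Step 5: Loadings without Assumption 2.** By (8), $\mu$ satisfies the constraints of the minimization when $\alpha$ is small. The matrix $\mu_{\mathcal I}\Sigma_{\mathcal I}\mu_{\mathcal I}^\top$ is positive semidefinite, and it is singular because $k=r+1$. Weyl's inequality gives $|\lambda_{\min}(\hat S_{\mathcal I})-\sigma^2|\le\|\Delta_{\mathcal I}\|$. On the constraint set, $G$ is therefore uniformly within $c\operatorname{avg}_{\mathcal I}\|\Delta_{\mathcal I}\|$ of
$$G_0(X)=\operatorname*{avg}_{\mathcal I}\ z(X_{\mathcal I})^\top\mu_{\mathcal I}\Sigma_{\mathcal I}\mu_{\mathcal I}^\top z(X_{\mathcal I}).$$
We have $G_0(\mu)=0$. For $y\in\mathbb R^J$, the Cauchy–Binet formula gives
$$\sum_{\mathcal I}\det[X_{\mathcal I},y_{\mathcal I}]^2=\det(X^\top X)\,\|(I-P_X)y\|^2 .$$
Applying this to the columns of $\mu$ shows that $\|(I-P_X)\mu\|^2/J\le c\,G_0(X)$ on the constraint set. Since $\hat\mu$ minimizes $G$, (9) yields
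$$\mathbb E\|(I-P_{\hat\mu})\mu\|^2/J\le c\alpha^{1/4}.$$
The blocks have equal size, so $\|(I-P_{\hat\Lambda})\bar\Lambda\|^2=s\|(I-P_{\hat\mu})\mu\|^2$. Combining this with (8) and $\ell\le M\|(I-P_{\hat\Lambda})\Lambda\|^2/N$ gives $\mathbb E\,\ell\le c\alpha^{1/4}$.

**Step 6: Remove the tuning constants.** Since $\ell\le r$, the unconditional risk is at most $c\alpha^{1/4}$ for large $N$ in both cases, uniformly over the models with bound $M$. For each integer $j$, take $M=j$ and choose $\alpha$ so that the risk is at most $1/j$ for all $N\ge N_j$, where $N_1<N_2<\cdots$. Use these values when $N_j\le N<N_{j+1}$. The model classes increase with $M$, so the resulting estimator is consistent. ∎

### A.4 Proof of Theorem 1: Necessity

Suppose that overlap of order $k$ fails. Along a subsequence, there are disjoint groups $A_1,\dots,A_k$ of at least $\delta N$ units that are linked by at most $m$ periods, with $\delta$ and $m$ fixed.

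We choose disjoint sets $U_0,\dots,U_r$ of size $\lfloor\delta N/r\rfloor$ as described below. Let $L^\pm$ be the $(r+1)\times r$ matrix with row $0$ equal to $\pm(1,\dots,1)$, followed by $I_r$. Let $\Lambda^\pm$ assign row $a$ of $L^\pm$ to $U_a$ and zero to all other units. The column spaces of $L^\pm$ have normal vectors $(\mp1,1,\dots,1)$, and hence
$$\|P_{\Lambda^+}-P_{\Lambda^-}\|^2=\frac{8r}{(r+1)^2}.$$
Let the vectors $f_t$ be i.i.d., equal to zero with probability $1/2$ and $\mathcal N(0,I_r)$ otherwise. Both models use the same $f_t$ and the same standard normal errors.

*Part 1.* Take $U_0\subset A_1$ and $U_1,\dots,U_r\subset A_2$. Put $F_t^+=f_t$. Put $F_t^-=-f_t$ if $O_t$ misses $A_2$, and $F_t^-=f_t$ otherwise. By symmetry, the factors are i.i.d. in both models.

*Part 2.* Take $U_a\subset A_{a+1}$. In a linking period, put $F_t^\pm=f_t$. Any other period misses some $U_a$, and we take the smallest such $a$. The matrix $L_{-a}^\pm$ obtained by deleting row $a$ is invertible, and we put $F_t^\pm=(L_{-a}^\pm)^{-1}f_t$.

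In each part, both models satisfy the relevant assumptions with a bound $M$ that depends only on $r$ and $\delta$. Their observed outcomes coincide in every period that does not link the groups. With probability at least $2^{-m}$, we have $f_t=0$ in all linking periods, and then all observed outcomes coincide. On that event, any estimator satisfies
$$\ell(\hat\Lambda,\Lambda^+)+\ell(\hat\Lambda,\Lambda^-)\ge\tfrac14\|P_{\Lambda^+}-P_{\Lambda^-}\|^2 .$$
Its risk is therefore at least $2^{-m}r/(r+1)^2$ in one of the two models. ∎

### A.5 Proof of Corollary 1: Imputation

Write $\Lambda=\hat\Lambda H+R$ with $H=\hat\Lambda^\top\Lambda/N$. Then $\|H\|\le M$ and $\|R\|^2/N\le M^2\ell=o_P(1)$. Let $\Omega=\operatorname{diag}(W_{1t},\dots,W_{Nt})$. The smallest singular value of $\Omega\hat\Lambda$ is at least $(\sqrt{N/M}-\|R\|)/M$, so $(\hat\Lambda^\top\Omega\hat\Lambda/N)^{-1}=O_P(1)$. We have
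$$\hat F_t-HF_t=(\hat\Lambda^\top\Omega\hat\Lambda)^{-1}\hat\Lambda^\top\Omega(RF_t+e_t).$$
Splitting $\hat\Lambda$ into $P_\Lambda\hat\Lambda$ and $(I-P_\Lambda)\hat\Lambda$ gives
$$\frac{\|\hat\Lambda^\top\Omega e_t\|}N\le\frac{\|P_\Lambda\Omega e_t\|+\sqrt\ell\,\|e_t\|}{\sqrt N}=o_P(1).$$
Hence $\hat F_t-HF_t=o_P(1)$. The claim follows from $\hat\Lambda\hat F_t-\Lambda F_t=\hat\Lambda(\hat F_t-HF_t)-RF_t$. ∎

### A.6 Proof of Proposition 1: Random Patterns

The two conditions together say that $b_N=Tp\min\{1,Np\}^{k-1}\to\infty$.

Fix $k$ disjoint groups of at least $\delta N$ units, and put $x=\delta Np$. A period fails to link them with probability at most
$$1-(1-e^{-x})^k\le\exp\big(-c_kx\min\{1,x\}^{k-1}\big).$$
Such a constant $c_k>0$ exists because the ratio of $-\log(1-(1-e^{-x})^k)$ to $x\min\{1,x\}^{k-1}$ is continuous, positive, and tends to one at zero and at infinity.

For fixed $m$, form $m$ disjoint batches of $\lfloor T/m\rfloor$ periods. The probability that some choice of groups has no linking period in some batch is at most $m(k+1)^N\exp(-c'Nb_N)$, where $c'>0$ depends on $(k,\delta,m)$. This is summable in $N$, and the Borel–Cantelli lemma proves sufficiency.

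Conversely, let all probabilities equal $p$, and let $b_N\le b$ along a subsequence. Let $\mathcal T$ be the set of periods that observe at least $k$ units. Each unit is observed in at most $b$ of them in expectation. By Markov's inequality, with probability at least $1/2$, half of the units are observed in at most $4b$ of them.

Split those units into two groups of nearly equal size and apply Lemma 1. Then split one of the resulting subgroups into $k-1$ nearly equal parts. A period that links all $k$ groups belongs to $\mathcal T$ and links the two subgroups, so the number of such periods is bounded. With probability at least $1/2$, this happens for infinitely many $N$. ∎

### A.7 Proof of Proposition 2: Pairwise Covariances

By Theorem 1 we may assume overlap of order 2, which forces $T\to\infty$. It suffices to show that only $o(N^2)$ pairs have no overlap. Indeed, then $\mathbb E\|\tilde\Sigma-\Lambda\Sigma_F\Lambda^\top\|^2=o(N^2)$ uniformly over the model, and the Davis–Kahan theorem applies.

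Suppose instead that at least $\delta N^2$ ordered pairs have no overlap along a subsequence. Write $q_{ij}=|\mathcal Q_{ij}|/T$. Draw $m$ periods uniformly with replacement, and let $\mathcal D$ be the set of ordered pairs not observed together in any of them. Then $|\mathcal D|\ge\delta N^2$ and
$$\mathbb E\sum_{(i,j)\in\mathcal D}q_{ij}=\sum_{i,j}q_{ij}(1-q_{ij})^m\le N^2/m .$$
Fix a draw that satisfies this bound. Classifying the units by the drawn periods that observe them partitions $\mathcal D$ into at most $4^m$ rectangles. Those with at least $\delta4^{-m}N^2/2$ pairs cover at least $\delta N^2/2$ pairs. On one of them, $A\times B$, the average of $q_{ij}$ is at most $\epsilon=2/(\delta m)$.

Let $a_t$ and $b_t$ be the fractions of $A$ and $B$ observed at $t$. Then $T^{-1}\sum_ta_tb_t\le\epsilon$, and so $T^{-1}\sum_t\min\{a_t,b_t\}\le\sqrt\epsilon$. At least half of the units in $A$ are observed in at most $2\sqrt\epsilon T$ of the periods with $a_t\le b_t$. At least half of the units in $B$ are observed in at most $2\sqrt\epsilon T$ of the other periods.

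Two such units, one from each side, overlap in at most $4\sqrt\epsilon T$ periods. For a large fixed $m$ this is less than $\underline qT$, so distinct such units never overlap. Passing to disjoint subsets gives two groups of size proportional to $N$ that are never linked, a contradiction. ∎

### A.8 Proof of Theorem 2: Eigenvector Estimator

Let $\hat\Sigma_{F,\mathcal I}$ be the average of $F_tF_t^\top$ over $\mathcal Q_{\mathcal I}$, and define $E_{\mathcal I}$ by
$$\tilde\Sigma_{\mathcal I}=\Lambda_{\mathcal I}\hat\Sigma_{F,\mathcal I}\Lambda_{\mathcal I}^\top+\sigma^2I_{r+1}+E_{\mathcal I}.$$
Then $\mathbb E\|E_{\mathcal I}\|^2\le c\sigma^2/q$. By Bernstein's inequality and a union bound over at most $N^{r+1}$ sets, with probability tending to one,
$$\hat\Sigma_{F,\mathcal I}\succeq I_r/(2M)\quad\text{and}\quad\|E_{\mathcal I}\|\le1/(8M^2)\qquad\text{for all }\mathcal I.$$
We work on this event.

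Since $\sum_{\mathcal I}\|z_{\mathcal I}(\psi)\|^2=(N-r)\|\psi\|^2$, the term $\sigma^2I_{r+1}$ only shifts the spectrum of $\mathcal G$. Let $\mathcal G_0$ and $\mathcal G_1$ be the matrices of the quadratic forms generated by the first and third terms. The same identity gives $\|\mathcal G_1\|_{\rm op}\le N/(8M^2)$.

Let $u_1,\dots,u_r$ be the left singular vectors of $\Lambda$, and put $\psi_0=u_1\wedge\dots\wedge u_r$. We have $z_{\mathcal I}(\psi)^\top y_{\mathcal I}=(y\wedge\psi)_{\mathcal I}$ for all $y\in\mathbb R^N$. Hence $\mathcal G_0\psi_0=0$ and
$$\psi^\top\mathcal G_0\psi\ge\frac N{2M^2}\sum_{a=1}^r\|u_a\wedge\psi\|^2\ge\frac N{2M^2}\|\psi-\langle\psi,\psi_0\rangle\psi_0\|^2 .$$
For the last inequality, extend $u_1,\dots,u_r$ to an orthonormal basis. The sum is a diagonal form in the induced basis of $\bigwedge^r\mathbb R^N$, and every basis element other than $\psi_0$ omits some $u_a$ with $a\le r$.

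Write $\hat\psi=\beta\psi_0+v$ with $v\perp\psi_0$, choosing the sign so that $\beta\ge0$. The inequality $\mathcal G(\hat\psi)\le\mathcal G(\psi_0)$ implies
$$\frac N{2M^2}\|v\|^2\le2\|\mathcal G_1\|_{\rm op}\|v\|^2+2\|v\|\,\|\mathcal G_1\psi_0\| ,$$
so $\|v\|\le8M^2\|\mathcal G_1\psi_0\|/N$. By the Cauchy–Schwarz inequality,
$$\|\mathcal G_1\psi_0\|^2\le N\sum_{\mathcal I}\|E_{\mathcal I}\|^2\|z_{\mathcal I}(\psi_0)\|^2 ,$$
and the right side has unconditional mean at most $cN^2\sigma^2/q$. Thus $\|\hat\psi-\psi_0\|^2\le2\|v\|^2=O_P(\sigma^2/q)$.

Finally, $U$ is linear with $\|U(\psi)\|^2=r\|\psi\|^2$ and $U(\psi_0)U(\psi_0)^\top=P_\Lambda$. Therefore $\|U(\hat\psi)U(\hat\psi)^\top-P_\Lambda\|\le2r\|\hat\psi-\psi_0\|$, and the Davis–Kahan theorem completes the proof. ∎
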